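# The Sparsest Kernel Machine in Fixed Dimension: An Approximation Scheme for the Gaussian Kernel and Hardness for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A predictor with $k$ kernel centres costs $k$ kernel evaluations per test example. We study how closely an algorithm can approach the smallest $k$ that attains a given training loss, for $\ell$ arbitrary inputs in fixed dimension $d$. The loss is convex with at most linearly growing slope, and competing predictors have coefficients of 1-norm at most $B$. For the Gaussian kernel, we find $(1+\eta)k$ centres that match the best $k$ up to an additive error $\varepsilon$. The time is linear in $\ell$ and, for fixed $\eta$, quasi-polynomial in $kB/\varepsilon$. No separation or eigenvalue condition is needed. For $B=1/\varepsilon=\ell$ the time is $\exp((\log\ell)^{O(d^2)})$. Under the Exponential Time Hypothesis, the order $d^2$ is optimal for large $d$ and small constant $\eta$. For the Laplace kernel in the plane, and every Matérn kernel in four dimensions, selecting centres among the inputs is hard to approximate within $2^{(\log\ell)^{1-\delta}}$, unless NP has randomized quasi-polynomial algorithms. Such predictors can nevertheless be matched in nearly linear time by Gaussians of varying widths, with an overhead polylogarithmic in $kB/\varepsilon$ and the aspect ratio of the inputs.

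**Index Terms**—Kernel methods, sparse feature extraction, best subset selection, radial basis function networks, approximation algorithms.

## 1 Introduction

The cost of using a kernel machine is governed by the number of examples that it retains. Many methods therefore build a predictor from a few columns of the kernel matrix, chosen with the help of the labels. The basic question about these methods is how far their output is from the sparsest predictor of the same quality.

Dhanjal, Gunn, and Shawe-Taylor [1] raise this question in their study of sparse Partial Least Squares. Their Sparse Maximal Alignment (SMA) method uses one example per direction and trains in linear time. To assess the cost of this restriction, they pose the problem of finding the most aligned direction supported on $p$ examples, and solve it by enumeration for $p\le3$. The same problem, with $p$ equal to the whole budget of kernel evaluations, is best subset selection for a kernel matrix.

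Best subset selection is inapproximable for general matrices [2]. The usual guarantees require good conditioning, which kernel matrices lack. We show that in fixed dimension the answer depends sharply on the kernel. The Gaussian kernel admits an approximation scheme on every data set, although its matrices can be exponentially ill conditioned. The better conditioned Laplace kernel is inapproximable already in the plane. The algorithms rest on one fact: on any data set, the product of a Gaussian kernel column and a smooth window is close to a combination of polylogarithmically many columns.

This paper is organized as follows. Section 2 states the problem and reviews earlier work. Section 3 proves the fact about windows, and Section 4 derives the algorithms. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Sparse Kernel Features

Let $x_1,\dots,x_\ell\in\mathbb R^d$ be the training inputs, with repetitions allowed, and let $X$ be the set of distinct inputs. The empirical risk is
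$$R(f)=\frac1\ell\sum_{i=1}^\ell\psi_i(f(x_i)),$$
where each $\psi_i$ is convex and
$$|\psi_i(s)-\psi_i(t)|\le(1+|s|+|t|)\,|s-t|.\tag{1}$$
For labels in $[-1,1]$, this covers the squared loss $(s-y_i)^2/2$ and the absolute, hinge, and logistic losses.

Write $\kappa_z=\kappa(\cdot,z)$. An *expansion* $f=\sum_ja_j\kappa_{z_j}$ has *centres* $z_j$ and *weight* $\sum_j|a_j|$. For $Z=X$ or $Z=\mathbb R^d$, let $\mathrm{OPT}_Z(k,B)$ be the infimum of $R$ over expansions with at most $k$ centres in $Z$ and weight at most $B$. Throughout, $B\ge1$ and $0<\varepsilon\le1$.

For the squared loss and an optimally scaled $f$, the kernel target alignment of the feature $f$ is $1-R(f)/R(0)$. Thus $Z=X$ gives problem (9) of [1] for the undeflated kernel matrix, with a bound on the coefficients. That bound will enter our costs only through $\log B$.

### 2.1 Selection Methods

Greedy selection of centres goes back to orthogonal least squares [3] and kernel matching pursuit [4]. General comparisons with the best subset lose a factor that depends on a condition number or a restricted eigenvalue [5], [6], [7]. For kernel matrices these factors are unbounded as inputs approach one another. Without such assumptions, $O(B^2/\varepsilon)$ centres suffice for smooth losses [8], but this number is unrelated to the optimal $k$.

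Other results use a different benchmark. Nyström methods match the full kernel machine with a number of centres governed by the effective dimension [9]. Greedy interpolation has convergence rates over smoothness classes [10], as does approximation by Gaussians of varying width [11]. Ill-conditioned sparse regression is tractable for Gaussian random designs whose dependency graph has small treewidth [12]. We know of no earlier result giving the guarantees of Table 1 on arbitrary inputs.

**TABLE 1.** Centres from $X$ used to match the best $k$ centres, for fixed $d$ and $\eta$, with $k\le\ell$ and $B=1/\varepsilon=\ell$. The lower bounds are conditional.

| Kernel | Centres | Time | Theorem |
|---|---|---|---|
| Gaussian | $O(k\log^{2d}\ell)$ | $\ell(\log\ell)^{O(d)}$ | 4.2 |
| Gaussian | $(1+\eta)k$ | $\exp((\log\ell)^{O(d^2)})$ | 4.3 |
| Gaussian, large $d$, small $\eta$ | $(1+\eta)k$ | $\exp((\log\ell)^{\Omega(d^2)})$ needed | 5.5 |
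| Laplace ($d=2$), Matérn ($d=4$) | $k\,2^{(\log\ell)^{1-\delta}}$ | not quasi-polynomial | 5.4 |

### 2.2 Localization Methods

Our proofs borrow several ideas. Local low-rank expansions of the Gaussian underlie the fast Gauss transform [13]. Exponential conjugation is due to Combes and Thomas [14]. Blending local fits is the partition of unity method [15], and charging each local fit its own loss is the device used for mixtures of experts [16]. Shifted grids come from Hochbaum and Maass [17], and thresholding local gains from adaptive partitioning [18]. Embedding hard instances in grids is a standard route to dimension-dependent lower bounds [19].

## 3 Localization of Gaussian Expansions

In Sections 3 and 4, $\kappa(x,z)=e^{-|x-z|^2/2}$. Any other bandwidth is obtained by rescaling the inputs. Let $\mathcal H$ be the reproducing kernel Hilbert space. Since $\|\kappa_x-\kappa_z\|_{\mathcal H}\le|x-z|$, every $u\in\mathcal H$ is $\|u\|_{\mathcal H}$-Lipschitz.

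Constants $C,c>0$ depend only on $d$ and may change from line to line. We use a precision parameter $L\ge L_0(d)$, with $L_0$ sufficiently large, and put
$$\tau=e^{-L},\qquad w=4\sqrt L.$$
Operation counts give unit cost to arithmetic, standard special functions, table lookups, and values and subgradients of the losses.

The first ingredient concerns the regularized inverse. General decay bounds for inverses give a decay length polynomial in the condition number [20]. Here the dependence is logarithmic.

**Lemma 3.1.** *Let $\mathbf K$ be the Gaussian kernel matrix of any $n$ points. For $0<\lambda\le1$ and $\alpha=(\log(8n/\lambda))^{-1/2}$,*
$$|(\mathbf K+\lambda\mathbf I)^{-1}_{xy}|\le\frac2\lambda e^{-\alpha|x-y|}.$$

**Proof.** Take $|v|=\alpha$ and $\mathbf W=\operatorname{diag}(e^{\langle v,x\rangle})$. With $\omega\sim N(0,\mathbf I)$,
$$(\mathbf{WKW}^{-1})_{xy}=e^{\alpha^2/2}e^{-|x-y-v|^2/2}=e^{\alpha^2/2}\,\mathbb E\,e^{i\langle\omega,x-y-v\rangle}.$$
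For a real unit vector $b$, it follows that
$$b'\mathbf{WKW}^{-1}b=e^{\alpha^2/2}\,\mathbb E\Big[\Big|\sum_xb_xe^{i\langle\omega,x\rangle}\Big|^2\cos\langle\omega,v\rangle\Big].$$
The squared modulus is at most $n$. The cosine is negative with probability at most $2e^{-\pi^2/(8\alpha^2)}\le\lambda/(4n)$. Since $\alpha\le1$, the expression is at least $-\lambda/2$. Hence $\|\mathbf W(\mathbf K+\lambda\mathbf I)^{-1}\mathbf W^{-1}\|\le2/\lambda$. Read off the $(x,y)$ entry, with $v$ in the direction of $x-y$. □

**Lemma 3.2.** *(a) A cube $Q$ of side at most $20\sqrt L$ has $N\le CL^d$ explicit nodes $z_\nu\in Q$ and polynomials $l_\nu$ such that, for all $z\in Q$,*
$$\sum_\nu|l_\nu(z)|\le N,\qquad\Big\|\kappa_z-\sum_\nu l_\nu(z)\kappa_{z_\nu}\Big\|_\infty\le\tau.$$
*(b) Consider an expansion of weight $A$ with centres in a cube of side $s\ge\sqrt L$. It is uniformly within $2\tau A$ of an expansion of weight at most $A$ that uses at most $C(s\sqrt L)^d$ of the same centres.*

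**Proof.** Let $h$ be the half-side of $Q$. For real $x$, and $z$ in the complex polydisc of radius $2h$ about the centre of $Q$, we have $|\kappa(x,z)|\le e^{2dh^2}$. By Cauchy's estimates, the Taylor polynomial in $z$ of degree below $m$ in each coordinate has error at most $d2^{d-m}e^{2dh^2}$ on $Q$. Tensor Chebyshev interpolation reproduces this polynomial and has Lebesgue constant at most $N=m^d$. Taking $m=\lceil CL\rceil$ proves (a).

For (b), divide the cube into $O((s/\sqrt L)^d)$ cubes to which (a) applies. If one contains $N+1$ centres, their vectors $(l_\nu(z_j))_\nu$ are linearly dependent. Move the coefficients along a dependence, in a direction that does not increase the weight, until one vanishes. Repeat until at most $N$ centres remain in each cube. The interpolated expansion has not changed, so (a) gives the error bound. □

These lemmas allow a localized function to be written using centres from the data alone, however the data are arranged.

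**Theorem 3.3.** *Let $X$ be finite. Suppose that $\|u\|_{\mathcal H}\le1$ and $|u(x)|\le e^{L-|x-x_0|}$ on $\mathbb R^d$. Then there is an expansion $h$ with at most*
$$P=\lceil CL^{2d}\rceil$$
*centres from $X$ such that $|u-h|\le\tau$ on $X$. It can be computed from the values of $u$ in $L^{O(d)}$ operations per point of $X_0=\{x\in X:|x-x_0|\le L^2\}$.*

**Proof.** If $X_0$ is empty, take $h=0$. Otherwise form $Y\subseteq X_0$ by taking one point from each occupied cell of a grid with cell diameter $\tau/8$. Then $n=|Y|\le e^{CL}$. Let $\mathbf K$ be the kernel matrix of $Y$, and put
$$\lambda=\tau^2/16,\qquad a=(\mathbf K+\lambda\mathbf I)^{-1}u|_Y,\qquad g=\sum_{y\in Y}a_y\kappa_y.$$
The function $g$ minimizes $\sum_{y\in Y}(u(y)-g(y))^2+\lambda\|g\|_{\mathcal H}^2$. Comparison with $u$ gives $\|g\|_{\mathcal H}\le1$ and $|u-g|\le\tau/4$ on $Y$. The Lipschitz bound then gives $|u-g|\le\tau/2$ on $X_0$.

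Lemma 3.1 applies with $c/\sqrt L\le\alpha\le1$. Therefore
$$|a_y|\le\frac2\lambda\sum_{y'\in Y}e^{-\alpha|y-y'|}e^{L-\alpha|y'-x_0|}\le e^{CL-\alpha|y-x_0|}.$$
Delete the centres farther than $r=C'L^{3/2}$ from $x_0$. For large $C'$, this changes $g$ by at most $\tau/8$. The remaining weight is at most $e^{CL}$.

Now apply Lemma 3.2(b), with a sufficiently large multiple of $L$ as its parameter. At a further error of $\tau/8$, we obtain $h$ with at most $C(r\sqrt L)^d=O(L^{2d})$ centres. Thus $|u-h|\le3\tau/4$ on $X_0$. On $X\setminus X_0$,
$$|u|+|h|\le e^{L-L^2}+e^{CL-(L^2-r)^2/2}\le\tau.$$

For the computation, Lemma 3.2(a) approximates $\mathbf K$ entrywise to within any fixed power of $\tau$ by a factored matrix of rank $L^{O(d)}$. Since $n/\lambda\le e^{CL}$, the Woodbury identity gives $a$ to within any fixed power of $\tau$ in $nL^{O(d)}$ operations. The elimination in Lemma 3.2(b) has the same cost. □

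For a measurable set $Q$, define the *window*
$$\theta_Q(x)=\Pr(x+\xi\in Q),\qquad\xi\sim N(0,2\mathbf I).$$

**Lemma 3.4.** *For all $Q$ and $z$, $\|\theta_Q\kappa_z\|_{\mathcal H}\le C$. If $Q$ is disjoint from $z+[-w,w]^d$, then $0\le\theta_Q\kappa_z\le\tau$.*

**Proof.** Completing the square gives
$$\theta_Q(x)\kappa_z(x)=(4\pi)^{-d/2}\int_Qe^{-|t-z|^2/6}\,e^{-\frac34|x-(t+2z)/3|^2}\,dt.$$
All translates of $e^{-3|x|^2/4}$ have the same finite norm in $\mathcal H$, because the squared Fourier transform divided by $\hat\kappa$ is proportional to $e^{-|\omega|^2/6}$. This proves the first claim. In the second case the integral is at most $Ce^{-w^2/6}\le\tau$. □

In particular, Theorem 3.3 applies to $\theta_Q\kappa_z/C$.

## 4 Cost of Sparsity

Set
$$L=L_0+4\log(kB/\varepsilon).$$
Call an error *negligible* if it is at most $CL^CkB^2\tau$. For large $L_0$, the boundedly many negligible errors in each proof sum to less than $\varepsilon$. The convex programs below are over weighted 1-norm balls of dimension $O(L^d)$. The ellipsoid method solves them to accuracy $\tau$ in $L^{O(d)}$ operations per example involved, and this inaccuracy has a negligible effect.

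### 4.1 Decoupling the Risk

Partition $\mathbb R^d$ into a grid of half-open cubes $Q$ of side at least $3w$. The windows $\theta_Q$ are nonnegative and sum to one. Put $Q^+=Q+[-w,w]^d$, so that each point lies in at most $2^d$ of the sets $Q^+$. Define
$$R_Q(g)=\frac1\ell\sum_{i:\,x_i\in Q^+}\theta_Q(x_i)\big[\psi_i(g(x_i))-\psi_i(0)\big].$$
At most $2^d\ell$ of these functionals are nonzero.

**Lemma 4.1.** *(a) If $A\ge1$ and $|g_Q|\le A$ for every $Q$, then*
$$R\Big(\sum_Q\theta_Qg_Q\Big)\le R(0)+\sum_QR_Q(g_Q)+CA^2\tau.$$
*(b) Let $f$ have weight at most $B$, and let $f_Q$ consist of its terms with centres in $Q^+$. Then*
$$R(0)+\sum_QR_Q(f_Q)\le R(f)+CB^2\tau.$$

**Proof.** The windows with $x\notin Q^+$ have total value at most $\Pr(|\xi|_\infty>w)\le\tau$ at $x$. By (1), we may therefore drop the restriction $x_i\in Q^+$ at the stated cost. Part (a) is then Jensen's inequality at each example.

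For (b), the union of the cubes with $z_j\notin Q^+$ is disjoint from $z_j+[-w,w]^d$. Lemma 3.4 gives
$$\sum_Q\theta_Q|f-f_Q|\le\sum_j|a_j|\,\kappa_{z_j}\sum_{Q:\,z_j\notin Q^+}\theta_Q\le B\tau.$$
Now apply (1). □

**Theorem 4.2.** *For the Gaussian kernel, an expansion $\hat f$ with at most $CkL^{2d}$ centres from $X$ and*
$$R(\hat f)\le\mathrm{OPT}_{\mathbb R^d}(k,B)+\varepsilon$$
*can be found in $\ell L^{O(d)}$ operations.*

**Proof.** Use cubes of side $3w$, so that $Q^+$ has side $20\sqrt L$. Minimize each $R_Q$ over the expansions of weight at most $NB$ on the $N$ nodes of $Q^+$. Every minimum is nonpositive. Keep the minimizers $g_Q$ of the $2^dk$ cubes with the smallest minima, and set the others to zero.

For a competitor $f$, at most $2^dk$ of the functions $f_Q$ are nonzero. By Lemma 3.2(a), each is within $B\tau$ of a feasible expansion. Lemma 4.1 therefore gives $R(\sum_Q\theta_Qg_Q)\le R(f)$ up to a negligible error.

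By Lemma 3.4, each $\theta_Qg_Q/(CNB)$ satisfies the hypotheses of Theorem 3.3, with $x_0$ the centre of $Q$. Replacing each by $P$ centres changes the risk negligibly. Every input takes part in $L^{O(d)}$ local computations. □

### 4.2 An Approximation Scheme

To remove the factor $L^{2d}$, we use larger cubes and apply Theorem 3.3 only near their boundaries. Call $z\in Q^+$ *inner* if $z+[-w,w]^d\subseteq Q$. The *price* of an expansion with centres in $Q^+$ is $1$ for each inner centre and $P$ for each other centre.

Let $0<\eta\le1$. We may assume that $\eta\ge1/(2k)$, since smaller values give the same integer budget. Put
$$m=\lceil d2^dP/\eta\rceil,\qquad s=3wm,\qquad p=\lceil C(s\sqrt L)^d\rceil=O\big((L^{2d+1}/\eta)^d\big).$$
For a cube $Q$ of side $s$, divide $Q^+$ into cells of diameter at most $\tau$. From each cell take one inner and one non-inner point of $Z$, where these exist. A *candidate* is an expansion on at most $p$ of the chosen points, with weight at most $B$ and coefficients that are multiples of $B\tau/p$. Each cube has $e^{O(Lp)}$ candidates, including zero.

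**Algorithm 1.** Selection of centres by local $p$-sparse directions

Inputs: examples, losses, $Z$, $k$, $B$, $\varepsilon$, $\eta$.

1. For $r=0,\dots,m-1$:
   - Form the grid of side $s$, translated by $3wr(1,\dots,1)$.
   - Evaluate $R_Q$ on all candidates, for each cube with $X\cap Q^+\ne\emptyset$.
   - By the knapsack recursion, choose candidates $g_Q$ that minimize $\sum_QR_Q(g_Q)$ at total price at most $(1+\eta)k$.
2. Keep the shift with the smallest minimum.
3. Keep each inner term of each $g_Q$. Replace every other term $a\kappa_z$ by the expansion of $a\theta_Q\kappa_z$ given by Theorem 3.3.

Output: the sum $\hat f$ of the resulting terms.

**Theorem 4.3.** *For the Gaussian kernel and $Z=X$ or $Z=\mathbb R^d$, Algorithm 1 returns an expansion with at most $(1+\eta)k$ centres in $Z$ and*
$$R(\hat f)\le\mathrm{OPT}_Z(k,B)+\varepsilon.$$
*It uses at most $\ell\exp\big(CL(L^{2d+1}/\eta)^d\big)$ operations.*

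**Proof.** Fix a competitor $f$. A shift *cuts* a centre $z$ if $z+[-w,w]^d$ meets more than one cube. An interval of length $2w$ contains at most one multiple of $3w$, so each centre is cut by at most $d$ shifts. Some shift therefore cuts at most $dk/m$ centres.

An uncut centre appears in exactly one $f_Q$, where it is inner. A cut centre appears in at most $2^d$. For this shift, the total price of the $f_Q$ is thus at most
$$k+2^dP\,dk/m\le(1+\eta)k.$$

Reduce each $f_Q$ to at most $p$ of its own centres by Lemma 3.2(b). Move each centre to the chosen point of the same type in its cell, and round the coefficients toward zero. This gives a candidate within $4B\tau$ of $f_Q$, at no greater price. By Lemma 4.1, the family selected by the algorithm satisfies
$$R\Big(\sum_Q\theta_Qg_Q\Big)\le R(f)+CB^2\tau.$$

For an inner centre, Lemma 3.4 applied to the complement of $Q$ gives $|\kappa_z-\theta_Q\kappa_z|\le\tau$. For every other centre, the replacement has error at most $C\tau$ on $X$ per unit coefficient. At most $2k$ of the $g_Q$ are nonzero. Hence $\hat f$ is within $CkB\tau$ of $\sum_Q\theta_Qg_Q$ on $X$, and the change in risk is negligible. The number of centres of $\hat f$ is at most the total price.

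Enumeration costs $\ell e^{O(Lp)}$ operations per shift, and the knapsack recursion costs $O(\ell k^2)$. Step 3 costs at most $\ell kL^{O(d)}$. Since $k,m\le e^{O(L)}$, the time bound follows. □

The budget can also be respected exactly. For the squared loss, the next result approximates the optimal kernel target alignment.

**Corollary 4.4.** *In the setting of Theorem 4.3, with $\eta\le1/2$, one can find an expansion with at most $k$ centres in $Z$ and*
$$R(0)-R(\hat f)\ge(1-2\eta)\big(R(0)-\mathrm{OPT}_Z(k,B)\big)-\varepsilon$$
*in $\ell\exp((L/\eta)^{O(d^2)})$ operations.*

**Proof.** Run the knapsack recursion with budget $k$. Suppose first that $k\ge Pp/\eta$, so that every candidate has price at most $\eta k$. From the comparison family above, discard the cubes with $R_Q\ge0$, and order the rest by decreasing $-R_Q$ per unit price. The longest prefix of price at most $k$ is either the whole list or has price at least $(1-\eta)k$. It retains at least a fraction $(1-\eta)/(1+\eta)\ge1-2\eta$ of the total gain.

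If $k<Pp/\eta$, use $m=dk+1$ shifts and candidates with at most $k$ centres. Some shift cuts no centre, so the comparison family has price at most $k$. The time is $\ell e^{O(Lk)}$. □

### 4.3 Arbitrary Radial Kernels

A *radial unit* is a function $\int e^{-t|x-z|^2}d\pi(t)$, where $\pi$ is a probability measure on $[0,\infty)$. Gaussian, Matérn, and inverse multiquadric kernels of all widths are examples. Let $\Phi$ be the ratio of the largest to the smallest distance between distinct inputs. In this subsection, $L=L_0+4\log(kB\Phi/\varepsilon)$.

**Theorem 4.5.** *In $\ell L^{O(d)}$ operations one can find a combination $\hat f$ of at most $CkL^{5d+2}$ Gaussians, of varying widths and with centres in $X$, such that $R(\hat f)\le R(f)+\varepsilon$ for every combination $f$ of $k$ radial units with weight at most $B$. Each unit of $f$ may have its own $\pi$ and any centre in $\mathbb R^d$.*

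**Proof.** *Windows.* Scale $X$ to diameter one. Put $n=2\lceil L\rceil$ and $m=2n+2$, and let $M$ be the $m$-fold convolution of the indicator of $[0,1]$. A node $\nu=(j,q)$, with $0\le j\le J$ and $q\in\mathbb Z^d$, has the window $\theta_\nu(x)=\prod_iM(2^jx_i-q_i)$. Its support is a cube $S_\nu$ of half-side $h_j=m2^{-j-1}$. Choose $J=O(L)$ so that a cube of level $J$ contains at most one point of $X$.

The windows of level zero sum to one. The identity $M(t)=2^{1-m}\sum_r\binom mrM(2t-r)$ gives $\theta_\mu=\sum_\nu b_{\mu\nu}\theta_\nu$, with positive coefficients on the *children* $\nu$ of $\mu$. Each child has $S_\nu\subseteq S_\mu$. Each node of positive level has $\sum_\mu b_{\mu\nu}=1$, since the even and the odd binomial coefficients both sum to $2^{m-1}$.

*Gains.* Let $\mathcal P_\nu$ consist of the polynomials of degree below $m$ in each coordinate whose coefficients about the centre of $S_\nu$ satisfy $\sum_\beta|g_\beta|h_j^{|\beta|}\le2^dB$. By the binomial theorem, $\mathcal P_\mu\subseteq\mathcal P_\nu$ for every child $\nu$ of $\mu$. Define
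$$V(\nu)=\min_{g\in\mathcal P_\nu}\frac1\ell\sum_i\theta_\nu(x_i)\psi_i(g(x_i)),\qquad\gamma(\mu)=V(\mu)-\sum_\nu b_{\mu\nu}V(\nu),$$
and let $g_\nu$ be a minimizer. The inclusion of the classes gives $\gamma\ge0$.

Let $T$ be a finite set of nodes of level below $J$ that contains all parents of its members. Put $\omega_\nu=0$ on $T$. Outside $T$, put $\omega_\nu=1$ at level zero and $\omega_\nu=\sum_{\mu\in T}b_{\mu\nu}$ at other levels. Refining the members of $T$ level by level shows that
$$\sum_\nu\omega_\nu\theta_\nu=1,\qquad U(T):=\sum_\nu\omega_\nu V(\nu)=U(\emptyset)-\sum_{\mu\in T}\gamma(\mu).$$
By Jensen's inequality, $R(\sum_\nu\omega_\nu\theta_\nu g_\nu)\le U(T)$.

*Comparison.* Let $T^*$ consist of the nodes of level $j<J$ whose cube is centred within $4\sqrt d\,h_j$ of a centre of $f$. It contains the parents of its members, and $|T^*|\le K:=\lceil CkL^{d+1}\rceil$.

Consider any other node of level $j<J$. On the polydisc of radius $2h_j$ about its centre, $|\operatorname{Im}x|\le|\operatorname{Re}x-z|$ for every centre $z$ of $f$. Hence $f$ is holomorphic and bounded by $B$ there. Its Taylor polynomial belongs to $\mathcal P_\nu$ and has error at most $CB\tau$ on $S_\nu$. At level $J$, a constant agrees with $f$ on $X\cap S_\nu$. Consequently $U(T^*)\le R(f)+CB^2\tau$.

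The algorithm takes the $K$ nodes of largest gain and adds all their ancestors, obtaining $T$. Since gains are nonnegative, $U(T)\le U(T^*)$. A node has $O(L^{d+1})$ ancestors and $O(L^d)$ children. Thus only $O(kL^{3d+2})$ nodes with $\omega_\nu>0$ meet $X$.

*Conversion to Gaussians.* For each of these nodes, put $u=\theta_\nu g_\nu$. We have $|M^{(r)}|\le2^r$ for $r\le m-2$. Leibniz's rule then gives $|\partial^\beta u|\le2^dB(4\cdot2^j)^{|\beta|}$ for $|\beta|\le2n$. Measure lengths in units of $2^{-j}/(4\sqrt d)$. In these units $|\Delta^nu|\le2^dB$, and $u$ is supported within $2dm$ of the centre $x_0$ of its cube.

Let $G=e^{\Delta/2}$ be convolution with the standard Gaussian density, and put $\tilde u=u-(I-G)^nu$. Since $I-G=-\int_0^{1/2}e^{t\Delta}\Delta\,dt$,
$$|u-\tilde u|\le2^{d-n}B\le CB\tau.$$
The function $\tilde u$ is a combination of $Gu,\dots,G^nu$ with coefficients of 1-norm below $2^n$. The bound $\|Gv\|_{\mathcal H}\le C\|v\|_{L^1}$ and Gaussian tail bounds give
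$$\|\tilde u\|_{\mathcal H}\le Be^{CL},\qquad|\tilde u(x)|\le Be^{CL-|x-x_0|}.$$
Apply Theorem 3.3 to $\tilde u/(Be^{CL})$ with parameter $(C+1)L$. This represents $u$ on $X$ by $O(L^{2d})$ Gaussians, with error at most $CB\tau$. The total effect on the risk is negligible.

Only nodes that meet $X$ need to be processed, and each input takes part in $L^{O(d)}$ local computations. Values of $\tilde u$ are sums of products of univariate Gaussian integrals of piecewise polynomials, and cost $L^{O(d)}$ operations each. □

## 5 Limits of Sparse Selection

We now use the squared loss and $Z=X$. Constants may also depend on the kernel. The Matérn kernel of order $\nu>0$, normalized by $\kappa(x,x)=1$, has Fourier transform proportional to $(1+|\omega|^2)^{-\nu-d/2}$. It decreases with distance $r$ as $e^{-r+O(\log r)}$. The case $\nu=1/2$ is the Laplace kernel $e^{-r}$.

We use three published results.

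**(F1)** [2, Proposition 6]. Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$ and fix $\delta\in(0,1)$. There are $m=\operatorname{poly}(n)$, $k_0(n)$, and $\Gamma=2^{\Omega(\log^{1-\delta}n)}$ such that no randomized quasi-polynomial algorithm distinguishes the following cases for $\mathbf A\in\{0,1\}^{m\times n}$:

- $\mathbf Ax=\mathbf 1$ for some $x\in\{0,1\}^n$ with at most $k_0$ nonzero entries;
- every real $x$ with $\|\mathbf Ax-\mathbf 1\|_2\le1$ has at least $k_0\Gamma$ nonzero entries.

**(F2)** [21]. There are constants $\Delta$ and $\gamma_0\in(0,1)$ with the following property. Given an instance of three-dimensional matching with $3k_0$ elements, each in at most $\Delta$ triples, it is NP-hard to distinguish whether there is a perfect matching or every matching has at most $(1-\gamma_0)k_0$ triples.

**(F3)** [15, Theorem 12.3]. The kernel matrix of points in $\mathbb R^n$ at mutual distance at least $h$ has smallest eigenvalue at least $ch^{-n}\inf_{|\omega|\le C/h}\hat\kappa(\omega)$.

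### 5.1 Encoding Linear Equations

A *lattice system* consists of a finite set $V\subset\mathbb Z^n$ and a finite family of distinct *faces* $F$, each a unit edge or a unit square. Each face carries an equation
$$\sum_{v\in V\cap F}u_v=b_F,\qquad b_F\in\{0,\pm1\}.$$
We place an input at $Dv$ for each $v\in V$, where $D$ is large. Its coefficient will represent $u_v$. A small cluster of inputs $T_F$ around the centre of $DF$ will enforce the equation of $F$.

Let $\mathbf G$ be the kernel matrix of $T_F$. For a normalization $\sigma_F>0$ and each corner $v$ of $F$, whether in $V$ or not, put $g_v=\kappa_{Dv}|_{T_F}/\sigma_F$.

**Definition 5.1.** *Let $M\ge2$ and $0<\rho,\zeta<1$. A cluster of at most $M+2$ points is an $(M,\rho)$-test of precision $\zeta$ and overhead $s$ if $|g_v|\le C$, $\lambda_{\min}(\mathbf G)\ge\zeta$, and the vector $e=\sum_vu_vg_v+\mathbf Ga$ has two properties.*

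1. *If $\sum_vu_v=0$ and $\|u\|_\infty\le3$, then some $a$ with at most $s$ nonzero entries and $\|a\|_\infty\le C$ gives $\|e\|_\infty\le C\zeta$.*
2. *If $a$ has fewer than $M$ nonzero entries, then $|\sum_vu_v|\le C\rho(\|u\|_\infty+\|e\|_\infty/\zeta)$ for every $u$.*

Thus a violated equation can be concealed only by spending $M$ centres in its cluster.

**Lemma 5.2.** *The following tests exist for all large $D$, with precision independent of $D$.*

*(a) For the Laplace kernel and $n=2$, there is a test in $\mathbb R^2$ with overhead $2$ and $\zeta=(\rho/M^2)^3$.*

*(b) For fixed $t$ and $M=q^t$, there is a test in $\mathbb R^{n+2t}$ with overhead $0$. It has $\zeta\ge c\rho M^{-2}q^{-2\nu}$ for a Matérn kernel, and $\zeta\ge\rho M^{-2}e^{-Cq^2}$ for the Gaussian kernel.*

**Proof.** (a) Take $M+2$ equally spaced points, with spacing $h$, on a segment of half-length $\delta=\rho/M^2$ about the centre of $DF$. The segment is perpendicular to $F$ if $F$ is an edge, and horizontal otherwise. Then $\mathbf G=(e^{-h|i-j|})$, whose Toeplitz symbol gives $\lambda_{\min}(\mathbf G)\ge\tanh(h/2)\ge\delta^3$.

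Let $r\ge2$ be the distance from the centre of $DF$ to its corners, and set $\sigma_F=e^{-r}$. As a function of position $t$ on the segment, $g_v$ has three bounded derivatives. Differentiation gives
$$g_v(0)=1,\qquad g_v(0)-g_v''(0)=(1+1/r)\sin^2\varphi=:\chi,$$
where $\varphi$ is the angle between the segment and the direction of the corner. The value $\chi\ge1/2$ is the same for all corners.

If $\sum_vu_v=0$, then $g=\sum_vu_vg_v$ satisfies $g(0)=g''(0)=0$. Hence $g(t)=g'(0)\sinh t+O(\delta^3)$. The kernels at the two endpoints restrict to $e^{-\delta\pm t}$, and cancel the first term with bounded coefficients.

If $a$ has fewer than $M$ nonzero entries, it vanishes at an interior point $t$. The functional $f\mapsto2\cosh(h)f(t)-f(t-h)-f(t+h)$ annihilates every other column of $\mathbf G$. Its value on $e$ is therefore
$$h^2\chi\sum_vu_v+O(h^2\delta\|u\|_\infty).$$
Property 2 follows because $h^{-2}\le CM^2/\delta^2=C\rho/\zeta$.

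(b) In the additional coordinates $\mathbb R^{2t}=\mathbb C^t$, take all $t$-tuples of $q$th roots of unity. Every corner is at the same distance from every cluster point. Let $\sigma_F$ be the common kernel value, so that $g_v=\mathbf 1$. Property 1 holds with $a=0$.

By symmetry, $\mathbf{G1}=\lambda_0\mathbf 1$ with $\lambda_0\le M$. Thus
$$a=\mathbf G^{-1}e-\lambda_0^{-1}\Big(\sum_vu_v\Big)\mathbf 1.$$
A single zero entry implies $|\sum_vu_v|\le M^{3/2}\|e\|_\infty/\lambda_{\min}(\mathbf G)$. Take $\zeta=\rho\lambda_{\min}(\mathbf G)/M^2$ and apply (F3), with separation of order $1/q$. □

**Lemma 5.3.** *Fix a lattice system with $n_F$ faces, one of the tests above, and $0<\gamma<1$. For the Gaussian kernel, assume that all faces are squares. Put $N=|V|+(M+2)n_F$ and $\rho=c\gamma/\sqrt N$. In time $(N/\zeta)^C$ one can construct $\ell\le(N/\zeta)^C$ examples with labels in $[-1,1]$, and a number $E\ge2$, with the following properties.*

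*(a) A solution with $\|u\|_\infty\le2$ gives an expansion of weight at most $\ell$ and total squared error at most $E$. It uses one centre for each nonzero $u_v$, and at most $s$ for each equation that contains a nonzero term.*

*(b) Consider any expansion with centres in $X$ and total squared error at most $3E$. Its coefficients on $DV$ satisfy, to within $\gamma$, every equation whose cluster contains fewer than $M$ of its centres.*

**Proof.** Give each $Dv$ the label zero. Fix a corner $v_F$ of each face. Give each $x\in T_F$ the label $b_F\kappa(x,Dv_F)$, and repeat it $\lceil(\sigma_F\zeta)^{-2}\rceil$ times.

Write the coefficients of an expansion $f$ as $u$ on $DV$ and $\sigma_Fa_F$ on $T_F$. Put $z=(u,(a_F))$ and $o_F=f|_{T_F}/\sigma_F$, and let $o=(f|_{DV},(o_F))$. The total squared error is within a factor of two of
$$\|f|_{DV}\|_2^2+\zeta^{-2}\sum_F\|o_F-b_Fg_{v_F}\|_2^2.\tag{2}$$

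We have $o=(\mathbf M_0+\mathbf M_1)z$, where
$$\mathbf M_0z=\Big(u,\ \Big(\sum_{v\in V\cap F}u_vg_v+\mathbf Ga_F\Big)_F\Big)$$
and $\mathbf M_1$ contains all other interactions. The block triangular form gives $\|\mathbf M_0^{-1}\|\le CN/\zeta$.

To bound $\mathbf M_1$, note that the corners of a face are at distance $r_F\in\{1/2,1/\sqrt2\}$ from its centre. Other lattice points are at distance at least $\sqrt{r_F^2+1}>r_F+1/2$. Other face centres are at distance at least $1/2$.

For a Matérn kernel, an entry joining two clusters is $\sigma_{F'}\kappa(x,x')/\sigma_F$, which is at most $\exp(-(1-1/\sqrt2)D+O(\log D))$. The other entries are at most $e^{-D/2+O(\log D)}$. So for large $D$ all entries of $\mathbf M_1$ are at most $\xi=e^{-D/4}$. For the Gaussian kernel the $\sigma_F$ are all equal, and the same distances give $\xi=e^{-D^2/10}$. In both cases $\xi^{-1}\le\sigma_F^{-1}\le\xi^{-C}$.

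Choose $D$ so that $\xi$ is a small constant multiple of $(\zeta/N)^4$. This gives the bound on $\ell$. Inputs and labels can be rounded to $O(\log\ell)$ bits, with a change of at most $\xi$ in each entry of the rescaled matrix and labels. Such changes do not affect the estimates below.

For (a), subtract $b_F$ from the value at $v_F$, and choose $a_F$ by property 1. Take $a_F=0$ if all terms of the equation vanish. Then $\|z\|_\infty\le C$ and $\|\mathbf M_1z\|_\infty\le\zeta$. By (2), the error is at most $E:=CN$. The weight is at most $CN\le\ell$.

For (b), equation (2) gives $\|o\|_2\le C\sqrt N$. Since $\|\mathbf M_0^{-1}\|\|\mathbf M_1\|\le1/2$, we obtain $\|z\|_2\le CN^{3/2}/\zeta$, and hence $\|\mathbf M_1z\|_2\le\zeta$. It follows that $\|u\|_\infty\le C\sqrt N$ and
$$\Big\|\sum_{v\in V\cap F}u_vg_v-b_Fg_{v_F}+\mathbf Ga_F\Big\|_\infty\le C\zeta\sqrt N.$$
By property 2, the equation holds to within $C\rho\sqrt N\le\gamma$. □

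Part (b) places no bound on the coefficients. Also, in case (a), a risk of at most $\mathrm{OPT}_X(k,\ell)+1/\ell$ for the corresponding $k$ means a total squared error of at most $E+2\le2E$.

We describe lattice systems through the *signed values* $(-1)^{v_1+\dots+v_n}u_v$. When $b_F=0$, a face that meets $V$ in two adjacent corners equates their signed values. A square that meets $V$ in three corners makes the middle value the sum of the other two. A face that meets $V$ in one corner can set its signed value to $0$ or $1$.

### 5.2 Laplace and Matérn Kernels

**Theorem 5.4.** *Take the Laplace kernel with $d=2$, or any Matérn kernel with $d=4$, and fix $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, no randomized quasi-polynomial algorithm finds, on every least squares instance, an expansion with at most $k\,2^{(\log\ell)^{1-\delta}}$ centres in $X$ and risk at most $\mathrm{OPT}_X(k,\ell)+1/\ell$.*

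**Proof.** Take $\mathbf A$ from (F1), where we may assume that $\Gamma\le n$. Let $W$ be a sufficiently large integer multiple of $mn$. Let $V\subset\mathbb Z^2$ be the union of the row and column lines
$$\{(r,3i):2\le r\le3n+1\},\qquad\{(3j,r):2\le r\le3m+W\},$$
for $1\le i\le m$ and $1\le j\le n$. The last $W$ points of a column form its *tail*.

Equate the signed values along every edge of a line that does not touch a crossing. At crossing $(i,j)$, denote the signed values of the crossing and its four neighbours by $s_0,s_{\rm N},s_{\rm S},s_{\rm E},s_{\rm W}$. Use two squares to impose
$$s_0=s_{\rm W}+s_{\rm N},\qquad s_0=s_{\rm W}+s_{\rm S}.$$
If $A_{ij}=0$, use a third square to impose $s_0=s_{\rm E}+s_{\rm N}$. If $A_{ij}=1$, use an edge to impose $s_0=s_{\rm E}$. In either case,
$$s_{\rm N}=s_{\rm S},\qquad s_{\rm E}=s_{\rm W}+A_{ij}s_{\rm N}.$$
Finally, use the edges that extend each row to set its left end to $0$ and its right end to $1$. Column $j$ now carries a single value $x_j$, and the system expresses $\mathbf Ax=\mathbf 1$.

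Apply Lemma 5.3 with $M=\lceil Wk_0\Gamma\rceil$ and $\gamma=c/(mnW)$. Use test (a) for the Laplace kernel, and test (b) with $t=1$ for a Matérn kernel. Then $\ell$ is polynomial in $n$.

In the first case of (F1), the signed values lie in $\{0,1,2\}$. Each nonzero tail costs at most $3W$ centres, including its tests. Everything else costs $O(mn)\le W$. Thus $k=4Wk_0$ centres attain error at most $E$.

In the second case, suppose that fewer than $Wk_0\Gamma$ centres attain error at most $3E$. Every equation then holds to within $\gamma$. Set $x_j=0$ if tail $j$ contains a zero coefficient, and otherwise let $x_j$ be its first signed value. The north and south neighbours of all crossings of column $j$ have values within $CW\gamma$ of $x_j$. Summing along each row gives $\|\mathbf Ax-\mathbf 1\|_\infty\le CnW\gamma$, so $\|\mathbf Ax-\mathbf 1\|_2\le1$. Hence at least $k_0\Gamma$ tails consist entirely of centres, which is a contradiction.

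The two cases differ by a factor $\Gamma/4$ in the number of centres. Using (F1) with $\delta/2$ makes this larger than $2^{(\log\ell)^{1-\delta}}$ for large $n$. □

### 5.3 The Exponent for the Gaussian Kernel

For $B=1/\varepsilon=\ell$ and constant $\eta$, Theorem 4.3 takes time $\exp(O((\log\ell)^{2d^2+d+1}))$. The next result shows that both factors of $d$ are needed. The Exponential Time Hypothesis (ETH) [22] implies that 3-SAT on $n$ variables has no algorithm with running time $2^{o(n)}$.

**Theorem 5.5.** *Assume ETH. There are absolute constants $\eta_0,c_0,d_0>0$ such that the following holds for each $d\ge d_0$. No deterministic algorithm with running time $\exp((\log\ell)^{c_0d^2})$ finds, on every Gaussian least squares instance, an expansion with at most $(1+\eta_0)k$ centres in $X$ and risk at most $\mathrm{OPT}_X(k,\ell)+1/\ell$.*

**Proof.** Put $t=\lfloor(d-2)/4\rfloor$. Take an instance of (F2) with at most $n_0$ elements and at most $n_0$ triples. We may assume that every element lies in a triple. Let $S=\lceil n_0^{1/t}\rceil$. Give the triples distinct addresses $\alpha_j\in\{1,\dots,S\}^t$, and likewise give the elements distinct addresses $\beta_i$. We work in $\mathbb Z^t\times\mathbb Z^t\times\mathbb Z\times\mathbb Z$, and call the last two coordinates *height* and *layer*. Put $W=\lceil24\Delta(tS+1)/\gamma_0\rceil$.

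*Elements.* Suppose that element $i$ lies in triples $j_1,\dots,j_{\Delta_i}$. For $r<\Delta_i$, its $r$th *leg* is a shortest lattice path from $(\alpha_{j_r},\beta_i,r,0)$ to $(\alpha_{j_{r+1}},\beta_i,r,0)$. Its last leg is the single point $(\alpha_{j_{\Delta_i}},\beta_i,\Delta_i,0)$.

*Triples.* Triple $j$ has a connected *wire* in layer one, starting at $(\alpha_j,0,\Delta+1,1)$. For each of its three elements $i$, the wire follows a shortest path to $(\alpha_j,\beta_i,\Delta+1,1)$. It then descends to the *terminal* $(\alpha_j,\beta_i,r,1)$, where $j$ is the $r$th triple of $i$. Extend the wire upward from its starting point until it has exactly $W$ points. Distinct legs and wires are disjoint. Let $V$ be their union.

*Equations.* Equate the signed values along each edge of a leg by the square that extends it to layer $-1$. Do the same for wires, using layer $2$.

At the start of leg $r$, use the square that extends one step down in height and into layer one. It meets $V$ in that start, the terminal, and, if $r>1$, the end of leg $r-1$. It therefore adds the value of the triple to a running sum. Set the last leg to $1$, using the square that extends upward and into layer $-1$. The system says that the values of the triples containing each element sum to one.

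Apply Lemma 5.3 with test (b), $q=\lceil W^{1/t}\rceil$, and $\gamma=1/(2(\Delta+1)W)$. Then $M=q^t\ge W$, the dimension is $4t+2\le d$, and
$$\log\ell=O(q^2+\log n_0)=O\big(n_0^{2/t^2}\big).\tag{3}$$

The legs have at most $3k_0\Delta(tS+1)\le\gamma_0Wk_0/8$ points. A perfect matching therefore gives error at most $E$ with $k=\lfloor(1+\gamma_0/8)Wk_0\rfloor$ centres.

Now suppose that every matching has at most $(1-\gamma_0)k_0$ triples, and take an expansion with error at most $3E$. Call a triple *paid* if its whole wire consists of centres, or if one of the tests along its wire contains $M$ centres. Call an element *paid* if one of the tests for its legs, sums, or final value contains $M$ centres. With $k_1$ paid triples and $k_2$ paid elements, there are at least $W(k_1+k_2)$ centres.

All values on an unpaid wire have magnitude at most $W\gamma$. The terminal values of an unpaid element sum to within $W\gamma$ of one. By the choice of $\gamma$, every unpaid element lies in a paid triple.

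Take a maximal matching among the paid triples. Every other paid triple covers at most two further elements, so
$$3k_0-k_2\le2k_1+(1-\gamma_0)k_0.$$
The expansion thus has at least $(1+\gamma_0/2)Wk_0>(1+\gamma_0/4)k$ centres. Put $\eta_0=\gamma_0/4$.

The reduction from 3-SAT on $n$ variables gives $n_0\le n^b$ for an absolute constant $b$. Also, $t\ge d/9$ for $d\ge6$. By (3), if $d_0$ is large and $c_0$ is small, constructing the instance and running the supposed algorithm take time $2^{o(n)}$. This contradicts ETH. □

## 6 Conclusions

In fixed dimension, the Gaussian kernel allows the optimal number of kernel evaluations to be approached within any factor $1+\eta$, on arbitrary data and for the standard convex losses. Matérn kernels behave very differently, and the proofs show why. At polynomial precision, a bounded region contains only polylogarithmically many distinguishable Gaussian columns, and a predictor can be cut into independent pieces at small cost. The same region can contain polynomially many distinguishable Matérn columns, which is enough to enforce linear equations. Allowing Gaussians of varying width in the output avoids this obstacle at polylogarithmic cost.

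The results concern empirical risk, and the constants grow quickly with the dimension, so the algorithms are not proposed as practical replacements for SMA. The lower bounds use repeated inputs, inverse polynomial accuracy, and centres drawn from the data. It remains open whether Matérn selection becomes tractable when centres may be placed anywhere, and what factor is attainable for the Gaussian kernel in polynomial time.

## References

[1] C. Dhanjal, S.R. Gunn, and J. Shawe-Taylor, "Efficient Sparse Kernel Feature Extraction Based on Partial Least Squares," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 31, 2009.

[2] D. Foster, H. Karloff, and J. Thaler, "Variable Selection Is Hard," *Proc. Conf. Learning Theory*, 2015; arXiv:1412.4832.

[3] S. Chen, C.F.N. Cowan, and P.M. Grant, "Orthogonal Least Squares Learning Algorithm for Radial Basis Function Networks," *IEEE Trans. Neural Networks*, vol. 2, 1991.

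[4] P. Vincent and Y. Bengio, "Kernel Matching Pursuit," *Machine Learning*, vol. 48, 2002.

[5] B.K. Natarajan, "Sparse Approximate Solutions to Linear Systems," *SIAM J. Computing*, vol. 24, 1995.

[6] A. Das and D. Kempe, "Submodular Meets Spectral: Greedy Algorithms for Subset Selection, Sparse Approximation and Dictionary Selection," *Proc. Int'l Conf. Machine Learning*, 2011.

[7] C. Boutsidis, E. Liberty, and M. Sviridenko, "Greedy Minimization of Weakly Supermodular Set Functions," arXiv:1502.06528, 2015.

[8] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading Accuracy for Sparsity in Optimization Problems with Sparsity Constraints," *SIAM J. Optimization*, vol. 20, 2010.

[9] A. Rudi, R. Camoriano, and L. Rosasco, "Less Is More: Nyström Computational Regularization," *Advances in Neural Information Processing Systems 28*, 2015.

[10] B. Haasdonk, G. Santin, T. Wenzel, and D. Winkle, "Refined Rates of Convergence for Target-Data Dependent Greedy Generalized Interpolation with Sobolev Kernels," arXiv:2601.20407, 2026.

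[11] T. Hangelbroek and A. Ron, "Nonlinear Approximation Using Gaussian Kernels," *J. Functional Analysis*, vol. 259, 2010.

[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the Power of Preconditioning in Sparse Linear Regression," *Proc. IEEE Symp. Foundations of Computer Science*, 2021.

[13] L. Greengard and J. Strain, "The Fast Gauss Transform," *SIAM J. Scientific and Statistical Computing*, vol. 12, 1991.

[14] J.M. Combes and L. Thomas, "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators," *Comm. Mathematical Physics*, vol. 34, 1973.

[15] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[16] R.A. Jacobs, M.I. Jordan, S.J. Nowlan, and G.E. Hinton, "Adaptive Mixtures of Local Experts," *Neural Computation*, vol. 3, 1991.

[17] D.S. Hochbaum and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *J. ACM*, vol. 32, 1985.

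[18] P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov, "Universal Algorithms for Learning Theory Part I: Piecewise Constant Functions," *J. Machine Learning Research*, vol. 6, 2005.

[19] D. Marx and A. Sidiropoulos, "The Limited Blessing of Low Dimensionality: When $1-1/d$ Is the Best Possible Exponent for $d$-Dimensional Geometric Problems," *Proc. Symp. Computational Geometry*, 2014.

[20] S. Demko, W.F. Moss, and P.W. Smith, "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, vol. 43, 1984.

[21] E. Petrank, "The Hardness of Approximation: Gap Location," *Computational Complexity*, vol. 4, 1994.

[22] R. Impagliazzo and R. Paturi, "On the Complexity of $k$-SAT," *J. Computer and System Sciences*, vol. 62, 2001.
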